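# A Short Proof of the Response Time Comparison for Multi-access Systems with Erasure Coded Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud system can absorb skewed demand by replacing a few dedicated servers with erasure coded ones. Choudhury, Wang and Joshi (MobiHoc 2022) compared the mean response times of the coded and uncoded systems in five traffic regimes. Their setting has $n$ exponential servers, of which $o(n)$ are coded, a fixed number of job types with Poisson arrivals of rate $\Theta(n)$, and optimal probabilistic routing. We give a short, self-contained proof of their theorem under the same assumptions. The proof sums delay over servers, so that an evenly loaded pool is described exactly by its squared size divided by its spare capacity. The Cauchy–Schwarz inequality and a single routing policy then give two explicit bounds, from which the light regime and both heavy regimes follow in a few lines. The same bounds determine the order of the improvement in the two heavy regimes.

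## 1 Introduction

Servers in storage and inference systems usually hold the data of only one job type, and moving that data is slow. When demand shifts, one group of servers can be congested while another has capacity to spare. Erasure coding connects the groups. If some servers store a matrix $A$, others store $B$, and a few store $A+B$, then a request for $Ax$ can also be answered from $Bx$ and $(A+B)x$.

This flexibility has a price. Coded servers replace dedicated ones, and a job that uses them occupies several queues and waits for the slowest. The main theorem of Choudhury, Wang and Joshi [4, Theorem 2] weighs these effects for large systems with a vanishing fraction of coded servers. Coding has a negligible effect on the mean response time in light traffic, and it gives an unbounded improvement in heavy, suitably skewed traffic.

Their proof [4, Appendix C] has a separate calculation and routing policy for each of the light, inner-heavy and outer-heavy regimes. In each heavy regime it introduces an auxiliary threshold index, splits the job types into three classes, and expands the loads and delays of each class asymptotically. We show that these steps can be avoided.

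### 1.1 Main Contributions

We prove the theorem of [4] in full, for any fixed number of job types and any fixed allocation fractions. Two changes make the proof short.

First, we sum delay over servers instead of over job types. After an affine change of variable, an evenly loaded pool of $N$ servers with spare capacity $s$ contributes exactly $N^2/s$ to this sum, and an unevenly loaded pool contributes more. Spare capacity is linear in the routing rates, so no expansions are needed.

Second, we use one routing policy in all three regimes. It diverts traffic at rates that do not depend on how heavy the traffic is, and it keeps the coded servers idle for a constant fraction of the time. This removes the auxiliary index and the third class of job types. It also covers the case of zero slack, which the outer-heavy regime allows and where the policy of [4] can load the coded servers to exactly one.

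The orders of magnitude in Theorem 1 already appear in the calculations of [4] for particular policies. Our lower bound holds in the heavy regimes too, and shows that no probabilistic policy improves on those orders.

### 1.2 Related Work

Coding against skewed demand was introduced by Aktaş et al. [1, 2], who studied the set of supportable arrival rates. Ly and Soljanin [6] characterize this set for a large class of maximum-distance-separable (MDS) codes. These results concern throughput. We use none of them, nor the capacity theorem of [4]. For latency, Xiang et al. [9] bound the delay of coded storage under probabilistic routing through the marginal laws of the individual queues. Writing the mean delay of a network as a sum over its queues is classical and due to Kleinrock; see [5] and [3, Chapter 3].

The closest work is [4], which contains the only earlier proof of the theorem that we know. We take several ideas from it: the division into beneficiaries and helpers, the shape of the recovery sets used for diverted jobs, and the bound of a maximum of task delays by their sum. Our lower bound also follows [4] in discarding the diverted jobs and observing that the coded servers limit their rate. Our contribution is the exact accounting by pools and the choice of diversion rates. No result of [4] is assumed.

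## 2 Problem Formulation

We use the model of [4]. There are $n$ servers and $k\ge2$ job types. Type $i$ jobs form a Poisson process of rate $\lambda_i$, independently across types, and $\lambda=\sum_i\lambda_i$. The number $k$ and the fractions $\alpha_1,\dots,\alpha_k\in(0,1)$, which sum to one, are fixed as $n\to\infty$. We suppress the dependence of other quantities on $n$.

**Uncoded System.** The servers are partitioned into pools $P_1,\dots,P_k$ of sizes $a_i=\alpha_i n$. A type $i$ job needs one server of $P_i$.

**Coded System.** There are $m=n_{\rm coded}>0$ coded servers, and type $i$ keeps a pool $S_i$ of $\alpha_i(n-m)$ systematic servers. We identify $S_i$ with a subset of $P_i$ and regard the other $\alpha_i m$ servers of $P_i$ as coded. Pool sizes are integers, so each $\alpha_i m$ is a positive integer and $m\ge k$.

**Recovery Sets.** The code is a systematic MDS code, which gives a type $i$ job two kinds of recovery set. A *direct* job uses one server of $S_i$. A *diverted* job uses $j$ coded servers, for some $1\le j\le k$, together with one systematic server from each of $k-j$ distinct types other than $i$. In the uncoded system all jobs are direct.

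**Queueing Model.** On arrival, a job is assigned a recovery set and places one task at each of its servers. It leaves when all these tasks are finished. Servers work first-come-first-served, with independent exponential service times of mean one. A *probabilistic policy* draws each recovery set independently from a fixed distribution for the job's type. The *load* $\rho_\ell$ of server $\ell$ is the rate at which it receives tasks.

**Performance Metrics.** A policy is *stable* if the number of jobs present is tight as time tends to infinity. A system is stable if it has a stable probabilistic policy. (Allowing state-dependent policies gives the same notion; see Appendix B.) The mean response time $\mathbb E[T]$ of a stable policy is the almost sure long-run average of the times that jobs spend in the system. For an unstable policy it is $\infty$. We write $T_{\rm coded}$ and $T_{\rm uncoded}$ for the infimum of $\mathbb E[T]$ over probabilistic policies in the two systems.

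**Organization of the paper.** Section 3 defines the traffic regimes, states the theorem and outlines its proof. Section 4 concludes. The complete proof is in Appendix A.

## 3 Response Time Characterization

### 3.1 Traffic Regimes

The *slack capacity* of type $i$ is $\beta_i=a_i-\lambda_i$. Label the types so that $\beta_1\le\dots\le\beta_k$, and let

$$
i^*=\max\Big\{j:\ j\sum_{i\le j}\alpha_i<1\Big\}.
$$

Then $1\le i^*<k$. Types $i\le i^*$ are *beneficiaries*, and the remaining types are *helpers*. The five regimes of [4] are as follows. The first three also require $\beta_1\ge0$.

- *Light:* $\beta_1=\omega(\sqrt{nm})$.
- *Inner-heavy:* $\beta_1=o(\sqrt{nm})$, $\ \beta_1=\Omega(m)$ and $\beta_{i^*+1}=\omega(\beta_1)$.
- *Outer-heavy:* $\beta_1=o(m)$ and $\beta_{i^*+1}=\omega(m)$.
- *Uncoded-unstable:* only the coded system is stable.
- *Coded-unstable:* only the uncoded system is stable.

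### 3.2 Main Result

The following is [4, Theorem 2], with orders of magnitude added in the first three lines.

**Theorem 1 (Response Time Comparison).** *In the model of Section 2, suppose that $m=o(n)$ and that $\lambda_i=\Theta(n)$ for all $i$. Then:*

$$
\begin{aligned}
&\text{Light regime:} && |T_{\rm uncoded}-T_{\rm coded}|=O(nm/\beta_1^2)=o(1);\\
&\text{Inner-heavy regime:} && T_{\rm uncoded}-T_{\rm coded}=\Theta(nm/\beta_1^2)\to+\infty;\\
&\text{Outer-heavy regime:} && T_{\rm coded}=\Theta(n/m)=o(T_{\rm uncoded});\\
&\text{Uncoded-unstable regime:} && T_{\rm coded}<\infty,\quad T_{\rm uncoded}=\infty;\\
&\text{Coded-unstable regime:} && T_{\rm coded}=\infty,\quad T_{\rm uncoded}<\infty.
\end{aligned}
$$

#### 3.2.1 Proof sketch of Theorem 1

We work with

$$
H_{\rm uncoded}=n+\lambda T_{\rm uncoded},\qquad H_{\rm coded}=n+\lambda T_{\rm coded}.
$$

Define $\varepsilon$ by the linear equation

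$$
i^*\sum_{i\le i^*}(\alpha_i+\varepsilon)=1-\varepsilon. \tag{1}
$$

The strict inequality in the definition of $i^*$ gives $0<\varepsilon<1$. If the labelling of the types varies with $n$, then $\varepsilon$ takes only finitely many values, so it remains bounded away from zero. The proof rests on the following bounds, which hold for finite $n$.

**Lemma 1.** *Suppose that $\beta_1\ge0$. Then, with $1/0=\infty$,*

$$
H_{\rm uncoded}=\sum_{i}\frac{a_i^2}{\beta_i},
\qquad
H_{\rm coded}\ge\sum_{i}\frac{a_i^2}{\beta_i+m}. \tag{2}
$$

*If also $\beta_{i^*+1}>2m$ and $\lambda_i\ge m$ for all $i$, then*

$$
H_{\rm coded}\le\sum_{i\le i^*}\frac{a_i^2}{\beta_i+\varepsilon m}+\sum_{i>i^*}\frac{a_i^2}{\beta_i-2m}+\frac m\varepsilon. \tag{3}
$$

**Uncoded system.** Server $\ell$ contributes $1/(1-\rho_\ell)$ to $n+\lambda\mathbb E[T]$. The sum over $P_i$ is smallest when the loads are equal, and it is then $a_i^2/\beta_i$.

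**Coded system.** No type can divert jobs at a rate above $m$, which gives the lower bound. For the upper bound, each beneficiary diverts jobs at rate $(\alpha_i+\varepsilon)m$. This makes up for the $\alpha_i m$ servers it has lost and gains it $\varepsilon m$ of slack. Each helper loses at most $2m$ of slack.

Changing a slack $\beta\gg m$ by order $m$ changes the mean response time by order $nm/\beta^2$. In the light regime all these changes vanish. In the inner-heavy regime the gain of type 1 diverges and dominates the losses of the helpers. In the outer-heavy regime the smallest slack rises from $o(m)$ to order $m$.

## 4 Conclusion

With $o(n)$ coded servers and probabilistic routing, the response time comparison of [4] reduces to the effect on $\sum_i a_i^2/\beta_i$ of shifting each slack by order $m$. One policy suffices in the light and heavy regimes. In the two heavy regimes our bounds agree in order, but they do not identify the leading constants. The response time argument uses the fact that each server sees Poisson arrivals, so queue-length-based routing, a direction proposed in [4], would need other tools.

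## Appendix A: Proof of Theorem 1

We use two textbook queueing facts. An $M/M/1$ queue with arrival rate $\rho$ and unit service rate is stable exactly when $\rho<1$, and its mean sojourn time is then $1/(1-\rho)$ [3, Chapter 3]. In steady state, Poisson arrivals see the stationary distribution [8].

Under a probabilistic policy each server is an $M/M/1$ queue, so the policy is stable exactly when all $\rho_\ell<1$. In that case the Markov chain of queue lengths is tight, hence positive recurrent, and the system regenerates whenever it empties. Thus $\mathbb E[T]$ is the expected response time of a job arriving in steady state. Routing is independent of the state, so a task at server $\ell$ has mean sojourn time $1/(1-\rho_\ell)$, whichever recovery set it belongs to. The queues need not be independent.

### A.1 Proof of Lemma 1

Fix a stable probabilistic policy in either system, and let $x_\ell\le\rho_\ell$ be the rate of direct jobs at server $\ell$. Counting only the direct jobs bounds the total delay from below. Charging each job the sum of its tasks' sojourn times bounds it from above. Hence

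$$
\sum_\ell\frac{x_\ell}{1-x_\ell}\le\sum_\ell\frac{x_\ell}{1-\rho_\ell}\le\lambda\,\mathbb E[T]\le\sum_\ell\frac{\rho_\ell}{1-\rho_\ell}.
$$

Adding one for each server gives

$$
\sum_\ell\frac1{1-x_\ell}\ \le\ n+\lambda\,\mathbb E[T]\ \le\ \sum_\ell\frac1{1-\rho_\ell}. \tag{4}
$$

By the Cauchy–Schwarz inequality, positive numbers $u_1,\dots,u_N$ with sum $s$ satisfy

$$
\sum_{\ell=1}^N\frac1{u_\ell}\ge\frac{N^2}{s},\quad\text{with equality when they are all equal.} \tag{5}
$$

**Proof of (2).** Let $d_i$ be the rate of diverted type $i$ jobs. Then $\sum_{\ell\in P_i}(1-x_\ell)=a_i-(\lambda_i-d_i)=\beta_i+d_i$, so (4) and (5) give

$$
n+\lambda\,\mathbb E[T]\ge\sum_i\frac{a_i^2}{\beta_i+d_i}.
$$

In the coded system, every diverted job uses at least one of the $m$ coded servers, each of which has load below one. Hence $d_i\le m$, which proves the inequality in (2).

In the uncoded system $d_i=0$. If $\beta_1>0$, uniform routing within each pool is stable and gives equality in (4) and (5). If $\beta_1=0$, no policy is stable, and both sides of the equality in (2) are infinite.

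**Proof of (3).** Let each beneficiary $i$ divert a job with probability $(\alpha_i+\varepsilon)m/\lambda_i$. By (1), the total diverted rate is $D=(1-\varepsilon)m/i^*$. Since $D<m\le\lambda_i$, these probabilities are below one. A diverted job uses $i^*$ coded servers and one systematic server of each of the $k-i^*$ helpers. All other jobs are direct. Servers are chosen uniformly within each pool, so the loads within a pool are equal. Their totals are as follows.

| Pool | Size $N$ | Spare capacity $s=\sum_\ell(1-\rho_\ell)$ |
|---|---|---|
| $S_i$, $i\le i^*$ | $a_i-\alpha_i m$ | $\beta_i-\alpha_i m+(\alpha_i+\varepsilon)m=\beta_i+\varepsilon m$ |
| $S_i$, $i>i^*$ | $a_i-\alpha_i m$ | $\beta_i-\alpha_i m-D\ge\beta_i-2m$ |
| coded servers | $m$ | $m-i^*D=\varepsilon m$ |

Every spare capacity is positive, so the policy is stable. By the equality case of (5), each pool contributes $N^2/s$ to the right side of (4). Summing over the pools gives (3). ∎

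### A.2 The Light and Inner-heavy Regimes

In each of the first three regimes, $\beta_{i^*+1}=\omega(m)$ and $\lambda_i=\omega(m)$. We may therefore take $n$ so large that $\beta_{i^*+1}\ge4m$ and all of Lemma 1 applies.

In the light and inner-heavy regimes we also have $\beta_1>0$ for large $n$. Subtract the two bounds on $H_{\rm coded}$ from $H_{\rm uncoded}$ term by term. On the left below, we drop the nonnegative terms of the beneficiaries other than type 1:

$$
\frac{\varepsilon m\,a_1^2}{\beta_1(\beta_1+\varepsilon m)}-\sum_{i>i^*}\frac{2m\,a_i^2}{\beta_i(\beta_i-2m)}-\frac m\varepsilon
\ \le\ H_{\rm uncoded}-H_{\rm coded}\ \le\ \sum_i\frac{m\,a_i^2}{\beta_i(\beta_i+m)}.
$$

Divide by $n^2m$, and use $\sum_i a_i^2\le n^2$, $\ \beta_{i^*+1}\le n$, and $\beta_i-2m\ge\beta_i/2$ for helpers. This gives

$$
\frac{\varepsilon\alpha_1^2}{\beta_1(\beta_1+\varepsilon m)}-\frac{4+1/\varepsilon}{\beta_{i^*+1}^2}
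\ \le\ \frac{\lambda\,(T_{\rm uncoded}-T_{\rm coded})}{n^2m}\ \le\ \frac1{\beta_1^2}. \tag{6}
$$

*Light regime.* Both ends of (6) are $O(\beta_1^{-2})$ in absolute value. Since $\lambda=\Theta(n)$, we get $|T_{\rm uncoded}-T_{\rm coded}|=O(nm/\beta_1^2)$. This is $o(1)$ because $\beta_1=\omega(\sqrt{nm})$.

*Inner-heavy regime.* The first term of (6) is $\Theta(\beta_1^{-2})$ because $m=O(\beta_1)$. The second is $o(\beta_1^{-2})$ because $\beta_{i^*+1}=\omega(\beta_1)$. Hence $T_{\rm uncoded}-T_{\rm coded}$ is eventually positive and is $\Theta(nm/\beta_1^2)$. This tends to infinity because $\beta_1=o(\sqrt{nm})$.

### A.3 The Outer-heavy Regime

Every denominator in the two sums in (3) is at least $\varepsilon m$. Lemma 1 therefore gives

$$
\frac{a_1^2}{\beta_1+m}\le H_{\rm coded}\le\frac{n^2+m^2}{\varepsilon m},
\qquad H_{\rm uncoded}\ge\frac{a_1^2}{\beta_1}.
$$

Since $\beta_1=o(m)$, we have $H_{\rm coded}=\Theta(n^2/m)$ and $H_{\rm uncoded}=\omega(n^2/m)$, the latter being infinite when $\beta_1=0$. Subtracting $n=o(n^2/m)$ and dividing by $\lambda=\Theta(n)$ yields $T_{\rm coded}=\Theta(n/m)$ and $T_{\rm uncoded}=\omega(n/m)$.

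### A.4 The Unstable Regimes

An unstable system has infinite mean response time by definition. A stable system has finite optimal mean response time by the upper bound in (4). This completes the proof of Theorem 1. ∎

## Appendix B: Stability under General Routing Policies

The capacity region in [4] is defined through arbitrary routing policies. We check that the two unstable regimes are unchanged if stability is read in this way. The argument is the usual one of averaging a policy over time; compare [7, Chapter 4].

Consider a stable policy that may use the whole past, but not future arrivals or remaining service times. Start the system empty, and let $J(t)$ be the number of jobs present at time $t$. Choose $c$ such that $\mathbb P(J(t)\le c)\ge1/2$ for all large $t$. From any state with at most $c$ jobs, the probability that the system is empty one time unit later is bounded below by a positive constant. So there is $\delta>0$ such that each server is idle with probability at least $\delta$ at all large times. Its expected number of completed tasks by time $t$ equals its expected busy time, and is thus at most $(1-\delta)t+O(1)$.

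By tightness, $J(t)/t\to0$ in probability. This ratio is at most the number of arrivals by time $t$ divided by $t$, which is bounded in $L^2$ for $t\ge1$. Hence $\mathbb E[J(t)]=o(t)$. The expected number of tasks sent to any one server by time $t$ is therefore at most $(1-\delta)t+o(t)$.

Let $p_{iR}(t)$ be the expected number of type $i$ jobs assigned to recovery set $R$ by time $t$, divided by $\lambda_i t$. For each $i$, these numbers form a probability vector on a finite set. Any subsequential limit as $t\to\infty$ is a probabilistic policy with all loads at most $1-\delta$, and this policy is stable. ∎
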